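Claude

*Autonomous unpublished manuscript*

Research article

# The total inertia needed to accelerate a modified inertial proximal gradient method

**Abstract:** The modified inertial proximal gradient method of Kesornprom and Cholamjiak converges weakly when its inertial parameters have a finite sum. We determine how large this sum must be before inertia improves the asymptotic worst-case error. We consider $N$ iterations, nonnegative parameters with sum at most $S$ that are chosen in advance for the given $N$, and an initial stepsize $\lambda_1\le\min\{\delta,1/2\}/L$, which the adaptive rule keeps constant. Suppose that $S/(e\ln N)$ tends to a finite limit $c$ that is not a positive integer. Then the best worst-case objective error is asymptotic to $\beta_{\lfloor c\rfloor}\|x_1-x^*\|^2/(4\lambda_1N)$, where $\beta_0=1>\beta_1=3/4>\beta_2>\cdots$ are given by an explicit recursion. For $S\le\exp\sqrt{\ln N}$, the best error has the exact order $N^{-1}(1+S/\ln N)^{1-\rho}$, where $\rho=\log_2(1+\sqrt2)$. The upper estimate remains valid up to a small power of $N$. The same results hold for the inertial proximal point algorithm.

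**Keywords:** convex minimization problem; forward-backward-forward method; inertial method; worst-case rate; lower bound

**Mathematics Subject Classification:** 65K05, 90C25, 90C60

## 1. Introduction

This paper concerns the problem

$$\min_{x\in H}F(x),\qquad F=f+g, \tag{1.1}$$

on a real Hilbert space $H$. The function $g$ is proper, convex and lower semicontinuous, and $f$ is convex with an $L$-Lipschitz gradient.

The basic method for (1.1) is the forward-backward algorithm **(FB)**

$$x_{n+1}=\mathrm{prox}_{\lambda g}(x_n-\lambda\nabla f(x_n)). \tag{1.2}$$

For $f=0$ it is the proximal point algorithm, whose worst-case error after $N$ steps is exactly $\|x_1-x^*\|^2/(4\lambda N)$, where $x^*$ is a minimizer [11]. In 2000, Tseng [12] modified (1.2) by adding a second forward step.

Inertial terms $\theta_n(x_n-x_{n-1})$ go back to Polyak [10]. In 2009, Beck and Teboulle [4] used them to obtain the rate $O(1/N^2)$ for (1.1) **(FISTA)**. Their parameters tend to one, so $\theta_1+\dots+\theta_N$ has order $N$. In 2018, Attouch and Cabot [2] derived rates for general families of parameters.

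In 2022, Kesornprom and Cholamjiak [8] studied the inertial modified forward-backward method **(IMFB)**

$$\begin{aligned}w_n&=x_n+\theta_n(x_n-x_{n-1}),\\ y_n&=\mathrm{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n)),\\ x_{n+1}&=y_n-\lambda_n(\nabla f(y_n)-\nabla f(w_n)),\end{aligned} \tag{1.3}$$

with an adaptive stepsize governed by a constant $\delta\in(0,1)$. They proved weak convergence when $\sum\theta_n<\infty$ and left the rate open. Their hypothesis limits the total inertia but allows individual parameters to exceed one. In their experiments, the total is spent on the first 1000 parameters of FISTA. This suggests a question: *what is the best rate that a given total inertia can produce?*

The closest earlier results concern long steps without inertia. Altschuler and Parrilo [1] showed that gradient descent with suitable stepsizes has the rate $O(N^{-\rho})$, where

$$\rho=\log_2(1+\sqrt2)\approx1.2716 .$$

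Grimmer, Shu and Wang [6] and Zhang and Jiang [15] gave rules for joining stepsize schedules, and Wang et al. [13] treated the relaxed proximal point algorithm. In 2026, following a lower bound of Ma and Chen [9], Ye and Liu [14] proved that the exponent $\rho$ is optimal for predetermined nonnegative stepsizes. Very recently, Jeong and Hong [7] proved optimality up to a constant factor. These results do not cover (1.3), which takes no long steps and has memory.

We answer the question for nonnegative parameters fixed in advance, assuming $\lambda_1L\le\min\{\delta,1/2\}$. Let $\mathcal E_N(S)$ be the best worst-case value of $\lambda_1(F(y_N)-\min F)/\|x_1-x^*\|^2$ subject to $\theta_1+\dots+\theta_N\le S$. Theorem 3.1 shows that

$$N\mathcal E_N(c\,e\ln N)\to\beta_{\lfloor c\rfloor}/4\qquad(c\ge0,\ c\ne1,2,\dots),$$

with the strictly decreasing constants of Definition 2.1. Thus inertia gives no asymptotic gain when $c<1$, and the optimal constant drops at each multiple of $e\ln N$. Theorem 3.2 shows that

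$$\mathcal E_N(S)\asymp\frac1{N(1+S/\ln N)^{\rho-1}}\qquad(0\le S\le\exp\sqrt{\ln N}),$$

and that the upper estimate holds up to a small power of $N$. By contrast, parameters in $[0,1]$ give no asymptotic gain when $S=o(\sqrt N)$.

The number $e$ appears because nonnegative numbers with sum $S$ have product at most $e^{S/e}$. About $\ln N$ consecutive parameters equal to $e$ imitate one step of length comparable to $N$. We combine such bursts in the proportions found in [6, 15]. For the lower bound we adapt the bent trajectories and the selection argument of [14]. Two new facts are needed. First, the proximal and gradient evaluations made during a burst cannot spoil it (Lemma 3.2). Second, every efficient choice of parameters with a small sum has the structure of separated bursts (Lemmas 3.4 and 3.5).

## 2. Basic definitions and lemmas

The letter $C$ denotes positive constants, which are absolute unless stated otherwise. A vector $v$ is an $\eta$-subgradient of $F$ at $y$ if $F(z)\ge F(y)+\langle v,z-y\rangle-\eta$ for all $z$. We write $D_f(z,y)=f(z)-f(y)-\langle\nabla f(y),z-y\rangle$.

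**Definition 2.1.** *Put $\alpha_0=\beta_0=1$. For $m\ge1$, with $i,j\ge0$, put*

$$\begin{aligned}\alpha_m&=\min\{\alpha_iA+\alpha_jB:\ i+j=m-1,\ A,B\ge0,\ A+B+AB=1\},\\ \beta_m&=\min\{\alpha_i(1-t)+\beta_jt^2:\ i+j=m-1,\ 0\le t\le1\}.\end{aligned}$$

For example, $\beta_1=3/4$ and $\beta_2=4\sqrt2-5$. The minimizing $t$ is always positive. Replacing $j$ by $j+1$ therefore shows, by induction, that $\{\beta_m\}$ is strictly decreasing.

**Lemma 2.1.** [3, Theorem 18.15] *If $f$ is convex and $\nabla f$ is $\frac12$-Lipschitz, then*

$$D_f(z,y)\ge\|\nabla f(z)-\nabla f(y)\|^2,\qquad\langle\nabla f(z)-\nabla f(y),z-y\rangle\ge2\|\nabla f(z)-\nabla f(y)\|^2 .$$

**Lemma 2.2.** (Markov, Chebyshev; see [5]) *Let $P$ be a real polynomial of degree at most $d$ with $|P|\le1$ on $[-1,1]$. Then $|P'|\le d^2$ on $[-1,1]$, and $|P(x)|\le\exp(d\sqrt{2(|x|-1)})$ for real $x$ with $|x|\ge1$.*

The next inequality underlies the exponent $\rho$ in [6, 15].

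**Lemma 2.3.** *If $A,B\ge0$ and $A+B+AB=1$, then $A^{1/\rho}+B^{1/\rho}\ge1$.*

*Proof.* By symmetry we may write $A=\sqrt2e^{-t}-1$ and $B=\sqrt2e^t-1$ with $0\le t\le\ln\sqrt2$. Equality holds at both endpoints. The derivative of $A^{1/\rho}+B^{1/\rho}$ has the sign of $2t-(1-1/\rho)\ln(B/A)$. This expression vanishes at $0$. It is concave, because $(\ln(B/A))'=2+(A+B)/(1-A-B)$ is increasing. So the derivative can change sign only from positive to negative, and the minimum is at an endpoint. □

The following proof uses the method of [14, Appendix B], which builds on the work cited there as [JCY26].

**Lemma 2.4.** *Let $0.9\le\kappa\le1$, let $a_0,b_1,a_1,\dots,b_m,a_m$ be a list of positive numbers, and put $a=\sum a_j$. For $\Sigma=\{j_1<\dots<j_r\}\subset\{1,\dots,m\}$, deleting $b_{j_1},\dots,b_{j_r}$ cuts the list into pieces with sums $s_1,\dots,s_{r+1}$. Define*

$$c_\omega(\Sigma)=s_{r+1}\prod_{i=1}^r\Big(\frac{s_i}{\kappa b_{j_i}}\Big)^\omega,\qquad\omega=1,2 .$$

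*Then $\min_\Sigma c_2(\Sigma)\le\kappa^{-2m}a/\beta_m$ and $\min_\Sigma c_2(\Sigma)\le3(m+1)^{\rho-1+C(1-\kappa)}a$.*

*Proof.* Let $W_\omega(a_0,\dots,a_m)$ be the supremum of $\min_\Sigma c_\omega(\Sigma)$ over $b$. It equals $a_0$ when $m=0$, so let $m\ge1$.

Suppose that $b_j$ lies in a piece with sum $p$ to its left and $q$ to its right. Adding $j$ to $\Sigma$ multiplies the cost by

$$\Big(\frac p{\kappa b_j}\Big)^\omega\Big(\frac q{p+b_j+q}\Big)^{\omega'},$$

where $\omega'=1$ for the last piece and $\omega'=\omega$ otherwise. This factor does not increase when $\Sigma$ grows, and it decreases strictly when $\Sigma=\emptyset$ becomes nonempty. Hence

$$c_\omega(\Sigma\cup\Sigma')\,c_\omega(\Sigma\cap\Sigma')\le c_\omega(\Sigma)\,c_\omega(\Sigma'),$$

strictly for disjoint nonempty sets. So the minimizing sets are closed under intersection, and no two nonempty ones are disjoint.

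Maximize the continuous function $\min_\Sigma c_\omega$ over a box $[0,b_{\max}]^m$, where selecting an entry $b_j=0$ has infinite cost. At a maximizer no $j$ belongs to all minimizing sets, since decreasing $b_j$ would then raise the minimum. Hence $\emptyset$ is minimizing. Comparison with $\{j\}$ shows that $\kappa b_j$ is at most the sum of the entries before $b_j$. This bounds $b$ independently of $b_{\max}$, so a global maximizer exists.

At this maximizer some nonempty set is minimizing, since otherwise we could increase $b_1$. Let $\Sigma_0$ be the smallest such set. Suppose that it contains distinct $i,j$ with $b_i\ge b_j$. Replacing $(b_i,b_j)$ by $(b_i+t+t^3,b_j-t)$, with small $t>0$, increases their sum and decreases their product. This raises the cost of every minimizing set, which is impossible. Thus $\Sigma_0=\{j\}$.

The cost of a set containing $j$ factors into a left part and a right part. If $p,q$ are the sums on the two sides of $b_j$, it follows that

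$$W_\omega=p+b_j+q=q\Big(\frac p{\kappa b_j}\Big)^\omega,\qquad p\le W_1(a_0,\dots,a_{j-1}),\qquad q\le W_\omega(a_j,\dots,a_m).$$

Put $A=p/W_\omega$ and $B=q/W_\omega$.

First let $\kappa=1$. For $\omega=1$ we get $A+B+AB=1$, and for $\omega=2$ we get $A=1-\sqrt B$. Induction gives $\alpha_mW_1\le a$ and $\beta_mW_2\le a$. A general $\kappa$ multiplies $c_2$ by at most $\kappa^{-2m}$, which proves the first estimate.

For the second estimate put $\nu=1/\rho-3(1-\kappa)$. If $\omega=1$, then $A+B+AB/\kappa=1$, and by symmetry we may assume $A\le1/2$. With $B'=(1-A)/(1+A)$ we have $1\ge B/B'\ge1-2(1-\kappa)A$. Therefore

$$B^\nu\ge B'^{\,1/\rho}-2(1-\kappa)A,\qquad A^\nu\ge2^{3(1-\kappa)}A^{1/\rho}\ge A^{1/\rho}+2(1-\kappa)A .$$

Lemma 2.3 gives $W_1^\nu\le p^\nu+q^\nu$, so $W_1^\nu\le\sum a_j^\nu$ by induction. If $\omega=2$, then $b_j\le2p$, so $W_2^\nu\le(3p)^\nu+q^\nu$. Induction gives $W_2^\nu\le3^\nu\sum a_j^\nu$, and Hölder's inequality yields $W_2\le3(m+1)^{1/\nu-1}a$. □

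## 3. Main result

We work under the following conditions.

(A1) The function $F$ has a minimizer.

(A2) The function $g$ is proper, convex and lower semicontinuous, and $f:H\to\mathbb R$ is convex with an $L$-Lipschitz gradient.

(A3) The initial stepsize satisfies $\lambda_1L\le\min\{\delta,1/2\}$.

**Algorithm 3.1.** (IMFB [8])

*Initialization:* Choose $x_0=x_1\in H$, $\lambda_1>0$, $\delta\in(0,1)$ and $\theta=(\theta_1,\dots,\theta_N)\in[0,\infty)^N$.

*Iterative step:* For $n=1,\dots,N$, compute $w_n,y_n,x_{n+1}$ by (1.3) and put

$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\delta\|w_n-y_n\|}{\|\nabla f(w_n)-\nabla f(y_n)\|}\Big\},$$

with $\lambda_{n+1}=\lambda_n$ if the denominator vanishes.

Let $\mathcal E(\theta)$ be the least constant such that

$$\lambda_1(F(y_N)-F(x^*))\le\mathcal E(\theta)\|x_1-x^*\|^2$$

for all data satisfying (A1)–(A3) and all minimizers $x^*$. Define

$$\mathcal E_N(S)=\inf\{\mathcal E(\theta):\theta\in[0,\infty)^N,\ \theta_1+\dots+\theta_N\le S\}.$$

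**Remark 3.1.** Under (A3) the stepsize is constant. After multiplying $f$ and $g$ by $\lambda_1$, we may assume that $\lambda_n=1$ and $L\le1/2$. The value of $\theta_1$ has no effect.

We use the notation

$$r_n=\nabla f(w_n)-\nabla f(y_n),\quad v_n=w_n-x_{n+1},\quad p_n=x_n-x_{n+1},\quad R_n=\|v_n\|^2+2\|r_n\|^2 .$$

Then $x_{n+1}=y_n+r_n$, $w_n-y_n=v_n+r_n$ and $p_n=\theta_np_{n-1}+v_n$. The inclusion $v_n-\nabla f(y_n)\in\partial g(y_n)$ and Lemma 2.1 give

$$F(z)\ge F(y_n)+\langle v_n,z-y_n\rangle+D_f(z,y_n),\qquad\langle v_n,r_n\rangle\ge\|r_n\|^2. \tag{3.1}$$

In particular, $\|r_n\|\le\|v_n\|$.

The first three lemmas construct good parameters.

**Definition 3.1.** *A schedule is a finite list of steps with prescribed inertial parameters. Its first step uses an arbitrary input $w$ in place of $w_n$, and its second and last steps have parameter zero. Let $x,y,R$ be the last values of $x_{n+1},y_n,R_n$. The schedule is a $(T,\varepsilon)$-block if, for all problems, all $w$ and all $z\in\operatorname{dom}F$,*

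$$2T(F(y)-F(z))+\|x-z\|^2+(1-\varepsilon)T^2R\le\|w-z\|^2. \tag{3.2}$$

*It is a $U$-finisher if $4U(F(y)-F(z))\le\|w-z\|^2$ for all such data.*

By (3.1), $F(y)-F(z)\le\sqrt R\,\|x-z\|$. Hence a $(T,\varepsilon)$-block with $\varepsilon<1$ is a $(1-\varepsilon)T$-finisher.

**Lemma 3.1.** *Any $k\ge2$ steps without inertia form a $(k,Ck^{-1/5})$-block.*

*Proof.* For $n\ge2$, omit the index $n$ and mark the index $n-1$ by a prime. Put $d=v+r$ and $s=\nabla f(w_n)-\nabla f(y')$. Then $w_n-y'=r'$ and $y'-y=v+r-r'$. Lemma 2.1 and (3.1) give

$$\langle s,r'\rangle\ge2\|s\|^2,\qquad\langle v'-v,v+r-r'\rangle\ge2\|r-s\|^2 .$$

Using the second inequality and then the first, we obtain

$$\begin{aligned}R'-R&\ge\|d-d'\|^2+\|r+r'\|^2-8\langle r,s\rangle+4\|s\|^2\\&\ge\|d-d'\|^2+\|r+r'\|^2-8\langle r+r',s\rangle+20\|s\|^2\\&\ge\|d-d'\|^2+\tfrac15\|r+r'\|^2 .\end{aligned}$$

So $R_n$ is nonincreasing, and

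$$2\|r\|^2+2\|r'\|^2\le\langle r+r',d\rangle+\langle r',d'-d\rangle\le C\sqrt{R'(R'-R)}. \tag{3.3}$$

Put $\Phi_n=F(y_n)+\|r_n\|^2$ and $\varepsilon=k^{-1/5}$. By (3.1),

$$\Phi'-\Phi\ge\|v\|^2-\langle v,r'\rangle+\|r'\|^2\ge\tfrac34\|v\|^2\ge R/4 .$$

If $R'\le(1+\varepsilon^4)R$, then (3.3) improves this to $\Phi'-\Phi\ge(1-C\varepsilon)R$. Hence $\Phi_{n-1}-\Phi_n\ge(1-C\varepsilon)R_k$, unless both $R_n<4R_k$ and $R_{n-1}>(1+\varepsilon^4)R_n$. There are at most $C\varepsilon^{-4}=C\varepsilon k$ such indices. Therefore

$$2\sum_{n=1}^k(\Phi_n-\Phi_k)=2\sum_{n=2}^k(n-1)(\Phi_{n-1}-\Phi_n)\ge(1-C\varepsilon)k^2R_k .$$

Finally, (3.1) gives

$$\|w_n-z\|^2-\|x_{n+1}-z\|^2=2\langle v_n,y_n-z\rangle+2\langle v_n,r_n\rangle+\|v_n\|^2\ge2(\Phi_n-F(z)). \tag{3.4}$$

Summing over $n$ proves (3.2). □

**Lemma 3.2.** *Number the steps so that step $0$ has inertial parameter zero. For every sufficiently large $\mu$ there are parameters $\theta_1,\dots,\theta_{\ell+1}$, depending only on $\mu$, with $\ell\le\ln\mu$ and $\sum\theta_i\le e\ln\mu+C$, such that $w_{\ell+1}=x_1-\mu\bar v$, where $\|\bar v\|^2\le R_0$ and*

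$$F(z)\ge F(y_0)+\langle\bar v,z-y_0\rangle-\frac\mu2(R_0-\|\bar v\|^2)\qquad\text{for all }z. \tag{3.5}$$

We call these parameters a *burst of size $\mu$*.

*Proof.* Let $\Theta$ be a large absolute constant. Put $\theta_1=\Theta$, $\theta_2=\dots=\theta_\ell=e$, $\tau_0=1$ and $\tau_i=1+\theta_i\tau_{i-1}$. Take the largest $\ell$ with $\tau_1+\dots+\tau_\ell+\Theta\tau_\ell\le\mu$, and define $\theta_{\ell+1}$ by

$$\mu=\tau_1+\dots+\tau_\ell+\theta_{\ell+1}\tau_\ell .$$

Then $\Theta\le\theta_{\ell+1}\le3(\Theta+1)$ and $e^\ell\le\tau_\ell\le\mu$. This gives the bounds on $\ell$ and $\sum\theta_i$. In the rest of the proof, $C$ is independent of $\Theta$.

Put $q_i=p_i/\tau_i$. Then $q_0=v_0$ and

$$q_i=(1-1/\tau_i)q_{i-1}+v_i/\tau_i. \tag{3.6}$$

The vector $\bar v=(x_1-w_{\ell+1})/\mu$ is a convex combination of $q_1,\dots,q_\ell$, with weight at least $1/2$ on $q_\ell$. Define

$$\begin{gathered}\tilde v_i=v_i-v_0,\qquad\Lambda_i=R_0-\|q_i\|^2,\qquad G_i=F(y_i)-F(y_0)-\langle v_0,y_i-y_0\rangle\ge0,\\ Z_i=\|\tilde v_i\|^2+(\tau_i-1)\|q_{i-1}-v_0\|^2+2D_f(y_{i-1},y_i).\end{gathered}$$

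Note that $\Lambda_0=2\|r_0\|^2$. Squaring $p_i-\tilde v_i=v_0+(\tau_i-1)q_{i-1}$ yields

$$2\langle\tilde v_i,p_i\rangle=\tau_i(\tau_i-1)\Lambda_{i-1}-\tau_i^2\Lambda_i+\tau_i\Lambda_0+\|\tilde v_i\|^2+(\tau_i-1)\|q_{i-1}-v_0\|^2. \tag{3.7}$$

Since $p_i=y_{i-1}-y_i+r_{i-1}-r_i$, it follows from (3.1) that

$$\tau_i^2\Lambda_i-2G_i\ge\tau_i(\tau_i-1)\Lambda_{i-1}-2G_{i-1}+Z_i+2\langle\tilde v_i,r_i-r_{i-1}\rangle. \tag{3.8}$$

To estimate the last term, let $z_i=y_i+(y_{i-1}-y_i)/\tau_i$. Then

$$\begin{gathered}\|\nabla f(z_i)-\nabla f(y_i)\|^2\le D_f(z_i,y_i)\le D_f(y_{i-1},y_i)/\tau_i,\\ w_i-z_i=(1-1/\tau_i)\big(\tilde v_i-(q_{i-1}-v_0)\big)+r_i-(r_i-r_{i-1})/\tau_i .\end{gathered}$$

Thus $\nabla f(w_i)-\nabla f(z_i)$ and $w_i-z_i$ differ from $r_i$ and $\tilde v_i+r_i$, respectively, by vectors of squared norm at most $C(Z_i+\|r_i\|^2+\|r_{i-1}\|^2)/\Theta$. For large $\Theta$, Lemma 2.1 at $w_i$ and $z_i$ gives

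$$2\langle\tilde v_i,r_i\rangle\ge2\|r_i\|^2-\tfrac14(Z_i+\|r_i\|^2+\|r_{i-1}\|^2).$$

Also $2\langle\tilde v_i,r_{i-1}\rangle\le Z_i/2+2\|r_{i-1}\|^2$. With $Y_i=2G_i+\|r_i\|^2$, inequality (3.8) now implies

$$\tau_i^2\Lambda_i\ge\tau_i(\tau_i-1)\Lambda_{i-1}-3Y_{i-1}+Y_i+Z_i/4 .$$

Since $\tau_i(\tau_i-1)\ge e^2\tau_{i-1}^2\ge6\tau_{i-1}^2$, the numbers $V_i=\Lambda_i-Y_i/(2\tau_i^2)$ satisfy

$$V_0=\tfrac32\|r_0\|^2,\qquad V_i\ge\Big(1-\frac1{\tau_i}\Big)V_{i-1}+\frac{2Y_i+Z_i}{4\tau_i^2}.$$

Write $\Lambda=\Lambda_\ell$. As $\prod_{i=1}^\ell(1-1/\tau_i)\ge1/2$, we have $0\le V_i\le2\Lambda$. Consequently,

$$0\le\Lambda_i\le4\Lambda,\qquad\|\tilde v_i\|+\|r_i\|\le C\tau_i\sqrt\Lambda,\qquad\|q_i-q_{i-1}\|\le C\sqrt\Lambda .$$

By (3.7), $-\langle\tilde v_i,q_i\rangle\le2\tau_i\Lambda$. Hence $-\langle\tilde v_i,q_j\rangle\le C(1+i-j)\tau_i\Lambda$ for $j\le i$. Moreover,

$$y_i-y_0=r_0-r_i-\sum_{j=1}^i\tau_jq_j,\qquad\tau_j\le e^{j-i}\tau_i .$$

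It follows that $\langle\tilde v_i,y_i-y_0\rangle\le C\tau_i^2\Lambda$. Applying (3.1) at $y_i$ and at $y_0$, we see that $v_i$ is a $C\tau_i^2\Lambda$-subgradient of $F$ at $y_0$.

By (3.6), each $q_i$ is therefore a $C\tau_\ell\Lambda$-subgradient at $y_0$, and so is $\bar v$. Finally, $\tau_\ell\le\mu/\Theta$, and $R_0-\|\bar v\|^2\ge\Lambda/2$ by convexity. Taking $\Theta$ large proves (3.5). □

**Lemma 3.3.** *In the following statements, the point produced by the burst is the input of the next schedule.*

*(i) Let $A/B$ lie in a fixed compact subset of $(0,\infty)$, and let $\mu_*>0$ solve $\mu_*(A+B+\mu_*)=AB$. There are $K,C,\varepsilon_1>0$, depending only on that set, with the following property. If $1/\min\{A,B\}\le\varepsilon\le\varepsilon_1$, then an $(A,\varepsilon)$-block, a burst of size $\mu=(1-K\varepsilon)\mu_*$ and a $(B,\varepsilon)$-block form an $(A+\mu+B,C\varepsilon)$-block.*

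*(ii) Let $0<t<1$. There are $K,\varepsilon_1>0$, depending only on $t$, with the following property. If $1/U\le\varepsilon\le\varepsilon_1$ and $A_\pm=(1\pm K\varepsilon)(1-t)U$, then an $(A_+,\varepsilon)$-block, a burst of size $\mu=tA_-$ and a $(1+\varepsilon)t^2U$-finisher form a $U$-finisher.*

*Proof.* We choose $\varepsilon_1$ after $K$, so that $K\varepsilon\le1/2$ and $\mu$ is large. Let $x,y,R$ and $x',y',R'$ be the outputs of the two schedules, and let $w'=x-\mu\bar v$. Since $\|x-y\|^2\le R$, inequality (3.5) implies, for all $s\ge\mu$,

$$\|x-s\bar v-z\|^2\le\|x-z\|^2-2s(F(y)-F(z))+(s^2+2s)R. \tag{3.9}$$

(i) Put $T=A+\mu+B$ and $u=(w'-x')/B$. Apply (3.2) to the second block. The choice $z=y'$ gives $\|u\|^2\ge(1-C\varepsilon)R'$. The choice $z=y$ then gives

$$F(y')-F(y)\le-\mu\langle\bar v,u\rangle-BR'+C\varepsilon T(R+R').$$

By (3.5) with $z=y'$,

$$F(y)-F(y')\le\mu R+B\langle\bar v,u\rangle+C(R+R').$$

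Eliminating the inner product, we get

$$(B-\mu)(F(y')-F(y))\le\mu^2R-B^2R'+C\varepsilon T^2(R+R').$$

Here $B-\mu\ge B^2/(A+B)$. Multiply by $2(A+\mu)/(B-\mu)$, and add (3.2) for both blocks and (3.9) with $s=\mu$. The result is

$$\begin{aligned}2T(F(y')-F(z))&+\|x'-z\|^2+\frac{(A+\mu)(AB-\mu T)}{B-\mu}R+B^2\Big(1+\frac{2(A+\mu)}{B-\mu}\Big)R'\\&\le\|w-z\|^2+C\varepsilon T^2(R+R'),\end{aligned}$$

with $C$ independent of $K$. Since $AB-\mu T\ge K\varepsilon AB$, a large $K$ absorbs the error involving $R$. The coefficient of $R'$ on the left equals $T^2$ when $\mu=\mu_*$, so here it equals $(1+O(K\varepsilon))T^2$. This proves (i).

(ii) Put $G=F(y)-F(z)$ and $X=x-A_-\bar v-z$. Apply the finisher inequality at $(1-t)y+tz$, noting that

$$w'-(1-t)y-tz=tX+(1-t)(x-y).$$

Convexity and Young's inequality give

$$4U(F(y')-F(z))\le4(1-t)UG+\|X\|^2+R/(t^2\varepsilon).$$

By (3.9) and (3.2),

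$$\|X\|^2\le\|w-z\|^2-4(1-t)UG-\big((1-\varepsilon)A_+^2-A_-^2-2A_-\big)R .$$

The last bracket is at least $(4K(1-t)^2-6)\varepsilon U^2$. For large $K$ this exceeds $1/(t^2\varepsilon)$, which proves (ii). □

We turn to lower bounds. All the examples have $f=0$, so $y_n=x_{n+1}$. A sequence with $p_0=0$, $p_n=\theta_np_{n-1}+v_n$ and $x_{n+1}=x_n-p_n$ is the run of the algorithm exactly when $v_n\in\partial g(x_{n+1})$ for all $n$.

Intervals of indices are subsets of $\{1,\dots,N\}$. Put $\pi(i,j)=\theta_{i+1}\cdots\theta_j$, with $\pi(i,i)=1$, so that $p_j=\sum_{i\le j}\pi(i,j)v_i$. Define

$$M(I,J)=\sum_{i\in I,\ j\in J,\ i\le j}\pi(i,j),\qquad\tau_j=\sum_{i\le j}\pi(i,j),\qquad h_i=\sum_{j\ge i}\pi(i,j).$$

We call $M(I)=M(I,I)$ the *mass* of $I$, and write $T=M([1,N])\ge N$. The example $g(x)=|x|$, $x_1=2T$ gives

$$\mathcal E(\theta)\ge1/(4T). \tag{3.10}$$

Two observations about a single coordinate will be used.

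(O1) A velocity present before step $s$ causes, during $[s,n]$, a displacement proportional to $b(n)=M(\{s\},[s,n])$. The ratio $M([s,n])/b(n)$ is nondecreasing in $n$. Indeed, each summand $M(\{i\},[s,n])/b(n)$ is nondecreasing, because $b(n)=b(i-1)+\pi(s,i)M(\{i\},[s,n])$ for $n\ge i$.

(O2) While $v_n$ is positive, the coordinate cannot increase again after it has begun to decrease.

In Lemmas 3.4–3.6, $N$ is large and

$$\sum\theta_n\le S\le N^{\varepsilon_0},\qquad\mathcal E(\theta)\le1/N,\qquad Q=S+\ln^3N. \tag{3.11}$$

We write $a\preceq b$, or $b\succeq a$, if $a\le Q^Cb$ for an absolute constant $C$. Only finitely many such exponents occur. We take the absolute constant $\varepsilon_0>0$ so small that each of these powers of $Q$ is at most $N^{0.001}$. All terms $o(1)$ are uniform in $\theta$ and $S$.

**Lemma 3.4.** *Under (3.11), the following hold.*

*(i) $T\preceq N$.*

*(ii) $h_i\preceq M([1,i])$ for every $i$.*

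*(iii) $\tau_jh_i\preceq N\,M([j,i])$ whenever $j\le i$.*

*(iv) No interval with at most $Q^3$ indices contains 24 disjoint intervals of mass at least $\sqrt N$.*

*Proof.* (i) Take $g(x)=cx^2/2$ and $x_1=1$. The polynomials $P_n(c)=(1+c)^{n-1}x_n$ satisfy $P_1=P_2=1$ and

$$P_{n+1}=(1+\theta_n)P_n-\theta_n(1+c)P_{n-1}.$$

So $P=P_{N+1}$ is bounded by $e^{3S}$ on the complex unit disc. Also $P'(0)=N-T$. By (3.11), $NcP(c)^2\le2e^2$ for $0\le c\le1/N$.

Let $\hat P$ be the Taylor polynomial of $P$ of degree $\lceil3S\rceil+1$. Cauchy's estimates give $|P-\hat P|\le1$ on $[0,1/N]$. Thus $t\hat P(t^2/N)$ has degree $O(Q)$ and is bounded by $C$ on $[-1,1]$. Its coefficient of $t^3$ is $1-T/N$. Three applications of Markov's inequality prove (i).

(ii) We may assume $i<N$. Put $D=M([1,i],(i,N])\ge h_i-1$ and $\gamma=D/(2M((i,N]))$. Take $g(x)=\max\{x,-\gamma x\}$ and $x_1=M([1,i])$. By (O1), the run has $v_n=1$ for $n\le i$ and $v_n=-\gamma$ afterwards. It ends at $-D/2$. Hence $D^2/(4T)\le x_1^2/N$, and (ii) follows from (i).

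(iii) Put $I=[j,i]$, $h=\sum_{n\in I}h_n$ and $\Gamma=\sum_{n\in I}\tau_n/M(I)\ge1$. It suffices to prove $\Gamma h\le T+T^2/N$, so assume $\Gamma h>T$.

Take $g(x)=\max\{x,(1-\Gamma)x\}$ and $x_1=M([1,j-1])$. Prescribe $v_n=1-\Gamma$ on $I$ and $v_n=1$ elsewhere. Then $x_j=x_{i+1}=0$ and $x_{N+1}=x_1-T+\Gamma h>0$. The iterates are nonnegative before $I$, nonpositive on $I$ by (O1), and nonnegative after $I$ by (O2). So this is the run, and $\Gamma h-T\le T^2/N$.

(iv) Suppose that $[s,t]$ is such an interval. Define polynomials $P_n(a)=x_{n+1}$ for $n\in[s,t]$ by $x_{s-1}=x_s=1$ and $x_{n+1}=(1-a)w_n$. Their degrees are at most $Q^3$.

Put $\sigma=Q^{-6}$. For $a=-\sigma$ the sequence increases, and across any subinterval $J$ it grows by a factor of at least $\sigma M(J)$. Hence $P_t(-\sigma)\succeq N^{12}$. By Lemma 2.2, some $a\in[\sigma,1/2]$ has $|1-P_t(a)|\ge N^8$. Put $c=a/(1-a)\in[\sigma,1]$ and

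$$\varphi=\frac{cN^4}{\max_n|1-P_n(a)|}\le N^{-4},\qquad g_0(\xi,\zeta)=\max\{2\xi,\ \xi-\varphi\zeta,\ -\xi-6T\}+\frac c2\zeta^2 .$$

Start at $(2M([1,s-1]),0)$. The first affine piece is active before step $s$. The second is active on $[s,t]$, because the resulting iterates satisfy

$$-2T\le\xi_{n+1}\le-1,\qquad\zeta_{n+1}=\frac\varphi c(1-P_n(a)),\qquad\max_{s\le n\le t}|\zeta_{n+1}|=N^4 .$$

Choose $l\in[0,N^4/2]$ such that none of the numbers $|\zeta_{n+1}|+\xi_{n+1}$, $n\le t$, lies in $(l,l+3N^2]$. Put

$$g=g_0+N^2\max\{|\zeta|+\xi-l,0\}.$$

The runs for $g$ and $g_0$ agree before the first step at which one of those numbers exceeds $l$. At that step they differ by at most $\sqrt2N^2$, since $\mathrm{prox}_{g_0}$ is nonexpansive. So the added term is positive there, and the first component of $v_n$ is at least $N^2-1$. At every other step it is at least $-1$.

The run for $g$ therefore ends with $\xi\le3T-N^2$, where $g\ge N^2-9T$. On the other hand, $g$ is coercive and $g(0,0)=0$. Its minimizers satisfy $-6T\le\xi\le0$ and $c\zeta^2\le8T$, so they lie within $CT$ of the starting point. Thus $N^2-9T\le CT^2/N$, contrary to (i). □

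Call an index $n$ *calm* if $\sum_{i\in J}\theta_i\le|J|/Q$ for every interval $J\ni n$. The other indices are covered by intervals violating this inequality. A minimal subcover covers each index at most twice, so at most $2Q^2$ indices are not calm.

Cut $[1,N]$ just before every calm index, and call the pieces *cells*. Each cell has at most $2Q^2+1$ indices, and at most $2Q^2$ cells are not singletons. If $n$ is calm, the arithmetic-geometric mean inequality gives

$$\pi(i,j)\le Q^{-(j-i)}\quad(i<n\le j),\qquad M([1,n),[n,N])\le2/Q. \tag{3.12}$$

So masses add across a cell boundary, up to an error of $2/Q$. Call a cell *large* if its mass is at least $N/Q^3$.

**Lemma 3.5.** *Under (3.11), the following hold.*

*(i) The number of large cells is at most $S/(e(\ln N-C\ln Q))$.*

*(ii) If $j\le i<j+Q^3$ and $h_i\ge N^{0.995}$, then $\tau_j\preceq N^{0.74}$.*

*(iii) Each large cell $X$ contains indices $i^*\le t\le t'<j^*$ with $\pi(i^*,j^*)\succeq N$ such that, for $X^-=X\cap[1,t]$,*

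$$M(X^-)\le N^{0.75},\quad M(X\setminus X^-)\preceq N^{0.995},\quad M(X^-,(t,t'])\preceq N^{0.95}\le M(X^-,\{t'+1\}).$$

*(iv) Let $K=\lfloor c_0\ln N/\ln Q\rfloor$, with a small absolute $c_0>0$. For each large cell there are adjacent intervals $J_1<\dots<J_K=X^-$, each starting at a calm index, with $M(J_k)\ge2M(J_{k+1})$ and $M(J_1\cup\dots\cup J_K)\le N^{0.8}$.*

*Proof.* A large cell contains $i^*<j^*$ with $\pi(i^*,j^*)\succeq N$. Since $\theta_n\le e^{\theta_n/e}$, its parameters have sum at least $e(\ln N-C\ln Q)$. This proves (i).

Now let $j\le i$. Let $Y$ be an initial part of $[j,i]$ with at most $Q^3$ indices, which either equals $[j,i]$ or ends at the end of a cell. Put $I'=[j,i]\setminus Y$. We claim that

$$\tau_j\le\Lambda^{48}\max\{\sqrt N,M(I')\},\qquad\text{where }\Lambda=Q^CN/h_i\ge1. \tag{3.13}$$

Choose $[i_1,j_1]\subset Y$ maximizing $\pi(i_1,j_1)$. By Lemma 3.4(iii) and (3.12),

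$$\tau_j\le\Lambda\max\{M(I'),\pi(i_1,j_1)\}.$$

Since $\tau_{j_1}\ge\pi(i_1,j_1)$, we can repeat the argument on $[j_1,i]$, with the same $I'$. If (3.13) failed, we would obtain $i_1<j_1\le i_2<j_2\le\dots\le i_{48}<j_{48}$ in $Y$, with every $\pi(i_k,j_k)\ge\sqrt N$. Taking every second interval contradicts Lemma 3.4(iv). This proves (3.13), and (ii) is the case $I'=\emptyset$.

For (iii), let $t$ be the last index of $X$ with $h_t\ge N^{0.995}$. The first two estimates follow from (ii) and the choice of $t$, and $i^*\le t<j^*$. Let $t'+1$ be the first index $j>t$ with $M(X^-,\{j\})\ge N^{0.95}$. Then $t'<j^*$, and the remaining estimates hold.

For (iv), work backwards from $J_K=X^-$. Let $J_k$ be the shortest union of cells immediately before $J_{k+1}$ with mass at least $2M(J_{k+1})$. Put $L_k=N^{0.75}+M(J_k\cup\dots\cup J_K)$. Without its first cell, $J_k\cup\dots\cup J_K$ has mass at most $3L_{k+1}$. By (3.13) with $i=i^*$, that first cell has mass $\preceq L_{k+1}$. Hence $L_k\le Q^CL_{k+1}$, and a small $c_0$ keeps every $L_k$ below $N^{0.8}$. The construction never reaches the index $1$, because $M([1,t])\succeq N$ by Lemma 3.4(ii). □

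Select any large cells $X_1<\dots<X_r$, where $r\ge0$, and let $t_i,t_i'$ be their indices from Lemma 3.5. Put $t_0'=0$, $t_{r+1}=N$ and $I_i=(t'_{i-1},t_i]$ for $1\le i\le r+1$.

**Lemma 3.6.** *Under (3.11), there is $\kappa\in[0.9,1]$ with $1-\kappa\le C\ln Q/\ln N$ such that $\mathcal E(\theta)\ge(1-o(1))V/4$, where*

$$V=\max\ \frac1{M(I_{r+1})}\prod_{i=1}^r\Big(\frac{\kappa M(X_i)}{M(I_i)}\Big)^2$$

*and the maximum is over all selections.*

*Proof.* We prescribe a trajectory and then construct a convex function that produces it.

*Step 1: Directions.* Define $\psi\in(0,\pi/(2K))$ by $\cos K\psi=N^{-0.1}$. Put $\varrho=1-10\psi^2$, $\kappa=\varrho^K\sin K\psi$, and

$$u_k=\varrho^k(\cos k\psi,-\sin k\psi)\quad(0\le k\le K),\qquad u_{K+1}=0 .$$

For small $\varepsilon_0$ the number $K$ is large. Then $\varrho^{2K}\ge1/2$, and $\kappa$ has the stated properties. From $\langle u_l,u_k\rangle=\varrho^{l+k}\cos((k-l)\psi)$ we obtain, for $0\le k,l\le K$,

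$$\langle u_l-u_{l+1},u_k\rangle\ge\begin{cases}0,&k=0,\\ \psi^2/5,&1\le k\le l,\\4\psi^2,&k=l+1,\\-(k-l)\psi^2,&k\ge l+2.\end{cases} \tag{3.14}$$

Also $Q\psi^2\to\infty$, because $Q\ge\ln^3N$.

*Step 2: Time intervals.* Take a selection attaining $V$. By (3.10) we may assume $r\ge1$. For $i\le r$ write $I_i=J_0\cup J_1\cup\dots\cup J_K$, where $J_1,\dots,J_K$ belong to $X_i$ as in Lemma 3.5(iv). These intervals fit inside $I_i$, since their total mass is too small to contain an earlier large cell.

Apply Lemma 3.4(iii) to the index $j^*$ of $X_{i-1}$ and the index $i^*$ of $X_i$, or Lemma 3.4(ii) when $i=1$. Together with Lemma 3.4(i), this gives

$$N\preceq M(I_i)\preceq N\qquad(i\le r). \tag{3.15}$$

In particular, $M(J_0)\succeq N$. If $i\ge2$, then $|J_0|>Q^3$. Otherwise some $n\in J_0$ would have $h_n\succeq N$, while $\tau_{t'_{i-1}+1}\ge N^{0.95}$, contrary to Lemma 3.5(ii).

*Step 3: The trajectory.* Start at $x_1=0\in\mathbb R^{r+1}$, and write $x(i)$ for the $i$th coordinate. For $i\le r$ and $n\in J_k\subset I_i$, let $v_n=\gamma_iu_k$, placed in the coordinates $(i,i+1)$. On $I_{r+1}$, let $v_n$ be $\gamma_{r+1}$ times the last unit vector. At all other steps let $v_n=0$.

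The numbers $\gamma_i$ are chosen successively. Put $D_1=1$ and $\gamma_1=1/M(I_1)$. For $i\ge2$, coordinate $i$ is nondecreasing through step $t'_{i-1}$. Let $\xi_i$ be the value it then has. Let $D_i$ be the further increase during $I_i$ caused by the vectors $v_n$, $n\in I_{i-1}$. For $2\le i\le r$, choose $\gamma_i$ so that coordinate $i$ equals $\xi_i+\gamma_{i-1}N^{0.92}$ at the end of $I_i$. Finally, put $\gamma_{r+1}=D_{r+1}/(2M(I_{r+1}))$.

By Lemma 3.5, (3.12) and (3.15), for $i\le r$,

$$\gamma_iM(I_i)\approx D_i,\qquad D_{i+1}\approx\kappa\gamma_iM(X_i),\qquad0\le\xi_{i+1}\preceq\gamma_iN^{0.95}. \tag{3.16}$$

Here $\approx$ means equality up to a factor $1+O(N^{-0.004})$. In particular, all $\gamma_i$ are positive, and $\gamma_{i-1}\preceq\gamma_i\preceq\gamma_{i-1}$ for $2\le i\le r$.

Fix $i\le r$ and put $z_i=x_{t_i+1}$. When $i\ge2$, the vectors from $I_{i-1}$ contribute at most $2\gamma_{i-1}Q^{-Q^3}$ to $p_n$ from the end of $J_0$ onwards, by (3.12). This is much smaller than the first component of any $\gamma_iu_k$ with $k\le K$. So coordinate $i$ is nonincreasing after $J_0$. It falls by at most $\gamma_i(N^{0.8}+1)$ during $J_1\cup\dots\cup J_K$, and by at most $\gamma_i(N^{-0.1}T+1)$ after $I_i$.

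On $J_0$, coordinate $i$ is smallest at the last step. This is clear for $i=1$. For $i\ge2$, the first step raises it to at least $\xi_i+\kappa\gamma_{i-1}N^{0.95}-\gamma_i$. This exceeds its value at the end of $J_0$, so (O2) applies.

These estimates show that, for $2\le i\le r$, coordinate $i$ never falls below $\xi_i$ after step $t'_{i-1}$. By (O1) the same holds for $i=r+1$.

*Step 4: The function.* For $i\le r$, define affine functions $\ell_{K+1}=0,\ell_K,\dots,\ell_0$ of the coordinates $(i,i+1)$ as follows. The gradient of $\ell_l$ is $\gamma_iu_l$, and $\ell_l=\ell_{l+1}$ at the iterate produced by the last step of $J_l$. Put

$$g_i=\max_{0\le l\le K+1}\ell_l,\qquad g_{r+1}(x)=\gamma_{r+1}\max\{x(r+1)-\xi_{r+1},0\},\qquad g=\sum_{i=1}^{r+1}g_i .$$

Let $n\in J_k$ with $k\ge1$, and let $s=\min J_k$. Since $s$ is calm, in the coordinates $(i,i+1)$ we have $\|\theta_sp_{s-1}\|\le2\gamma_i/Q$. Hence

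$$p_n=\gamma_iM(J_k,\{n\})\,(u_k+O(1/Q)). \tag{3.17}$$

By (3.14), (3.17) and the behavior on $J_0$, we have $\ell_l\ge\ell_{l+1}$ at the iterates produced during $J_0\cup\dots\cup J_l$.

At a later iterate of $I_i$, the sum of the $p_n$ since the end of $J_l$ has the form

$$\gamma_i\sum_{d\ge1}c_d(u_{l+d}+O(1/Q)),\qquad0\le c_d\le2^{1-d}c_1 .$$

Since $\sum_{d\ge2}d2^{1-d}=3<4$, inequality (3.14) gives $\ell_l\le\ell_{l+1}$ there. Thus $\ell_k$ is maximal during $J_k$. Consequently $v_n\in\partial g_i(x_{n+1})$ for $n\in I_i$, and $g_i(z_i)=0$.

The signs of the components of $u_k$ now show that

$$g_i(x)=0\quad\text{if }x(i)\le z_i(i)\text{ and }x(i+1)\ge z_i(i+1). \tag{3.18}$$

By Step 3, this covers every iterate after $I_i$. Before $I_i$, when $i\ge2$, we have $x(i)\le z_i(i)-\gamma_{i-1}N^{0.92}$ and $x(i+1)=0$. Also $z_i(i+1)\le\gamma_iN^{0.8}$. Hence, for $k\le K$,

$$\ell_k(x)\le\gamma_i\big(-\tfrac12\gamma_{i-1}N^{0.82}+\gamma_iN^{0.8}\big)<0 .$$

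So each $g_i$ takes its minimum value $0$ at the iterates outside $I_i$. Step 3 gives the corresponding statements for $g_{r+1}$. Therefore $v_n\in\partial g(x_{n+1})$ for all $n$.

*Step 5: The error.* Since $r\le Q$, relation (3.16) gives

$$g(x_{N+1})=\frac{D_{r+1}^2}{4M(I_{r+1})}=(1+o(1))\frac V4 .$$

By (3.18), the point $x^*=(z_1(1),\xi_2,\dots,\xi_{r+1})$ is a minimizer with $g(x^*)=0$. Here $|z_1(1)|\le1$. Comparison with the selection $X_1,\dots,X_{i-1}$ gives $D_i^2\le2TV$. By (3.15) and (3.16), $\xi_{i+1}\preceq D_iN^{-0.05}$. Thus $\|x^*\|^2\le1+N^{0.91}V$, and

$$\frac1N\ge\mathcal E(\theta)\ge\frac{(1-o(1))V}{4(1+N^{0.91}V)}.$$

This forces $V=O(1/N)$, and the lemma follows. □

**Theorem 3.1.** *Assume (A1)–(A3). Let $S_N\ge0$ and $S_N/(e\ln N)\to c\in[0,\infty)$, where $c$ is not a positive integer. Then*

$$\lim_{N\to\infty}N\,\mathcal E_N(S_N)=\frac{\beta_{\lfloor c\rfloor}}4 .$$

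*Proof.* For the lower bound it suffices to consider parameters satisfying (3.11). Let $b_1,\dots,b_m$ be the masses of all the large cells, in order. They separate the other cells into $m+1$ groups. For $0\le j\le m$, let $a_j$ be $N^{0.997}$ plus the sum of $M(X)+2/Q$ over the cells of group $j$. Then

$$\sum a_j\le N+2Q^2\frac N{Q^3}+\frac{2N}Q+(m+1)N^{0.997}=(1+o(1))N .$$

By (3.12) and Lemma 3.5(iii), every selection satisfies $M(I_i)\le s_i$ in the notation of Lemma 2.4. Hence $1/V\le\min_\Sigma c_2(\Sigma)$. Lemmas 2.4 and 3.6 give, whenever (3.11) holds,

$$4N\mathcal E(\theta)\ge(1-o(1))\max\Big\{\kappa^{2m}\beta_m,\ \tfrac13(m+1)^{1-\rho-C(1-\kappa)}\Big\}. \tag{3.19}$$

In the present case $\ln Q=o(\ln N)$. So $\kappa\to1$, and Lemma 3.5(i) gives $m\le\lfloor c\rfloor$ for large $N$. This proves the lower bound.

For the upper bound, we claim that the following schedules exist for every $m\ge0$ and $\eta>0$, as $T,U\to\infty$:

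(a) a $((1+o(1))T,o(1))$-block with at most $(\alpha_m+\eta)T$ steps and total inertia at most $me\ln T+O(1)$;

(b) a $U$-finisher with at most $(\beta_m+\eta)U$ steps and total inertia at most $me\ln U+O(1)$.

For $m=0$, Lemma 3.1 gives both, with no inertia. For $m\ge1$, choose nearly optimal data in Definition 2.1, with $A,B>0$ and $0<t<1$. For (a), apply Lemma 3.3(i) to the blocks already constructed for $(i,AT)$ and $(j,BT)$. The burst has size $(1+o(1))ABT$, and $A+B+AB=1$. For (b), apply Lemma 3.3(ii) to a block with index $i$ and time $(1+o(1))(1-t)U$, and a finisher with index $j$ and parameter $(1+o(1))t^2U$. Each burst adds logarithmically many steps and the inertia stated in Lemma 3.2. The factors $1+o(1)$ are absorbed by starting from a smaller $\eta$. This proves the claim.

Take $m=\lfloor c\rfloor$ and $U=N/(\beta_m+\eta)$. For large $N$ the total inertia is at most $S_N$, because $m<c$ or $m=0$. Add steps without inertia at the beginning to obtain exactly $N$ steps. By (3.4), they do not increase the distance to $x^*$. Hence $N\mathcal E_N(S_N)\le(\beta_m+\eta)/4$ for large $N$. □

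**Theorem 3.2.** *Assume (A1)–(A3). There are absolute constants $\varepsilon_0,C,N_0>0$ such that, for $N\ge N_0$ and $0\le S\le N^{\varepsilon_0}$,*

$$\frac1C\exp\Big(-\frac{C\ln^2(2+S)}{\ln N}\Big)\le N\Big(1+\frac S{\ln N}\Big)^{\rho-1}\mathcal E_N(S)\le C .$$

*In particular, the two estimates agree up to a constant factor when $S\le\exp\sqrt{\ln N}$.*

*Proof.* For the lower bound we may again assume (3.11). In (3.19) we have $m\le S/\ln N$ and $1-\kappa\le C\ln Q/\ln N$. The case $m=0$ is immediate. If $m\ge1$, then $S\ge\ln N$, so $\ln(m+1)\ln Q\le C\ln^2(2+S)$. This gives the left inequality.

For the upper bound, let $2^r$ be the largest power of two not exceeding $1+S/(6\ln N)$, and put $k=\lfloor N/2^{r+1}\rfloor$. Start with $k$ steps without inertia. Apply Lemma 3.3(i) $r$ times, each time to two copies of the current block. This gives $(T_j,\eta_j)$-blocks with

$$T_0=k,\qquad\eta_j=C^{j+1}k^{-1/5},\qquad T_{j+1}=(1+\sqrt2)(1-O(\eta_j))T_j .$$

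If $\varepsilon_0$ is small, then $\sum_{j\le r}\eta_j=o(1)$. So the lemma applies at every stage, and $T_r\ge C^{-1}N2^{r(\rho-1)}$.

There are $2^r-1$ bursts, each of size at most $N^2$. Each has at most $2\ln N$ steps and inertia at most $6\ln N$. The schedule therefore has at most $N$ steps and total inertia at most $S$. It is a $T_r/2$-finisher, and adding initial steps as before completes the proof. □

**Remark 3.2.** The lower bounds use only $f=0$, so both theorems also hold for the inertial proximal point algorithm with a constant stepsize.

**Remark 3.3.** Let $\{\theta_n\}$ be nonnegative and summable, as in [8]. Theorem 3.1 with $c=0$ gives $\liminf N\mathcal E(\theta_1,\dots,\theta_N)\ge1/4$. This constant is already attained without inertia.

## 4. Consequences for image deblurring

The deblurring model in [8] is (1.1) with $f(x)=\frac12\|Ax-b\|_2^2$ and $g$ a multiple of the $\ell_1$-norm. The values $\lambda_1=\delta=0.5$ used there satisfy (A3) whenever $\|A\|\le1$. This includes periodic convolution with a nonnegative kernel of sum one. The upper estimates of Section 3 apply to these problems, with the guarantees in Table 1.

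**Table 1.** The limit in Theorem 3.1, rounded to four decimals.

| $c=\lim S_N/(e\ln N)$ | $[0,1)$ | $(1,2)$ | $(2,3)$ | $(3,4)$ | $(4,5)$ |
|---|---|---|---|---|---|
| Number of bursts | 0 | 1 | 2 | 3 | 4 |
| $\lim N\mathcal E_N(S_N)$ | 0.2500 | 0.1875 | 0.1642 | 0.1499 | 0.1401 |

For one burst, the construction takes about $2N/3$ steps without inertia, then a burst of size about $N/3$, and then about $N/3$ further steps without inertia.

The truncated FISTA parameters of [8] lie in $[0,1]$. For all parameters in this range, $\pi(i,j)\le\theta_{i+1}\theta_j$ when $j\ge i+2$. Hence (3.10) gives

$$\mathcal E(\theta)\ge\frac1{4(N+S+S^2)} .$$

Such parameters need a total of order at least $\sqrt N$ to improve the constant $1/4$. Parameters above one achieve an improvement with a total of $e\ln N+O(1)$. These are asymptotic worst-case statements, and they do not predict the quality of a particular restored image.

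## 5. Conclusions

For prescribed nonnegative parameters and $\lambda_1L\le\min\{\delta,1/2\}$, the asymptotic worst-case error of IMFB begins to improve at total inertia $e\ln N$. We found the exact constant between consecutive multiples of this threshold, and the exact order for totals up to $\exp\sqrt{\ln N}$. For small $\varepsilon>0$, a total of $N^\varepsilon$ already gives a polynomial improvement on $1/N$. It remains open whether the exponential factor in Theorem 3.2 can be removed, what the best rate is for larger totals, and whether the upper estimates survive when the adaptive rule changes the stepsize.
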